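# Quantum and No-Signaling Hidden Causes in Instrumental Inequalities with Shared Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum information (minInf) instrumental inequalities test a causal structure through an information term minimized over the distributions that share $m$ marginals with the data. Their derivation resamples observable variables given the values of hidden variables, which presupposes that the hidden causes are classical. We ask whether a violation refutes the causal graph or only this presupposition. The answer depends on $m$. The standard inequality, $m=1$, holds in every no-signaling theory. We prove that the unique information inequality, $m=2$, holds for quantum hidden causes on every graph with the required d-separations. It nevertheless fails for an explicit tripartite no-signaling box. For large $m$, entanglement violates the inequality for the jointly minimized term by an unbounded factor.

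**Keywords:** causality; hidden variables; instrumental inequality; unique information; minimum information; quantum causal models; no-signaling theories

**MSC:** 62H22; 94A17; 81P45

## 1. Introduction

A causal structure with hidden variables constrains its observable variables through inequalities, such as the instrumental inequality [1] and its entropic version [2]. Chicharro [3] extended the entropic version with information terms minimized within families of distributions with shared marginals. With two shared marginals, the new term is the unique information of Bertschinger et al. [4], and the derivation uses a data processing inequality from [5].

The proofs in [3] build an auxiliary distribution by drawing a predictor anew, given the hidden variables and some of their observable descendants. A quantum system has no value on which to condition, and it cannot be copied for a second use. Ref. [3] leaves an adaptation to quantum systems for future work. We ask instead about the unmodified tests, which involve only classical data: *does a violation reject the graph, or could it be explained by nonclassical hidden causes on the same graph?*

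Wolfe, Spekkens, and Fritz [6] distinguish three kinds of causal inequalities: those valid in every no-signaling theory, those valid in quantum theory but not beyond it, and those that quantum theory violates. Pearl's inequality is of the first kind [7], and related entropic bounds follow from e-separation [8]. Other probabilistic inequalities for the instrumental graph are of the third kind [9,10]. The best-known entropic example of the second kind is Information Causality [11,12].

The closest earlier results concern alternative measurements on one system. Yu and Scarani [13] formulated Information Causality using redundant information, with numerical evidence for its quantum validity. Yu, Zhou, Li, and Zhang [14] bounded a total information of two alternative measurements by the Holevo information of the measured ensemble. Montina, Pfaffhauser, and Wolf [15] related the classical cost of simulating a quantum channel to a minimization over couplings of alternative outcomes. These results do not decide our question. In a minInf inequality all variables are observed jointly, and conditioning on colliders leaves no fixed ensemble on which the predictors are alternative measurements.

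We show that the minInf construction produces inequalities of all three kinds (Table 1). For $m\le2$, our results concern the inequalities as stated in [3]. For larger $m$, they concern the joint minimum in Equation (3) below, which [3] weakens to a sum of separate minima.

**Table 1.** Validity of Inequality (3) for each type of hidden cause.

| Shared marginals | Classical | Quantum | No-signaling |
|---|---|---|---|
| $m=1$ | holds | holds | holds (Remark A1) |
| $m=2$ | holds | **holds** (Theorem 2) | **can fail** (Theorem 1) |
| large $m$ | holds | **can fail** (Theorem 3) | can fail |

Section 2 reviews the models and the inequalities. Section 3.1 gives the no-signaling violation, Sections 3.2 and 3.3 prove quantum validity, and Section 3.4 gives the quantum violation.

## 2. Methods

Observable variables take finitely many values. Capital letters may denote sets of variables, and logarithms are natural.

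### 2.1. Causal Graphs and d-Separation

Let $G$ be a directed acyclic graph (DAG) with observable and hidden nodes. We write $\mathrm{An}(V)$ for the set $V$ together with its ancestors, and $\perp_G$ for d-separation.

**Lemma 1** (Criterion for d-separation; Theorem 4.1 in [16])**.** *For disjoint sets of nodes, $Z\perp_G A|S$ holds if and only if no undirected path joins $Z$ to $A$ in the subgraph on $\mathrm{An}(Z\cup A\cup S)$ after the edges leaving $S$ are deleted.*

In particular, a d-separation persists when other nodes of this ancestral set are added to $S$.

### 2.2. Classical, Quantum, and No-Signaling Models

We use the framework of [7]. A *classical model* is a Bayesian network on $G$.

In a *quantum model*, each edge leaving a hidden node carries a finite-dimensional Hilbert space and is called a *quantum edge*. A hidden node applies a channel from its incoming quantum edges to its outgoing edges. An observable node measures its incoming quantum edges, and its value is the outcome. Each operation may depend on the values of the node's observable parents.

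A *no-signaling model* is defined likewise in any causal probabilistic theory that contains classical systems. One such theory allows a hidden node to distribute any multipartite no-signaling box [17].

### 2.3. MinInf Instrumental Inequalities

**Definition 1** (Instrumental sequence)**.** *Consider disjoint observable sets $Z,B_0,X,A_1,\dots,A_m$, with $A_1$ possibly empty, and hidden sets $U=U_1\supseteq\dots\supseteq U_m$. Let $E=B_0\cup X$, and consider sets $S_1=E$ and $S_{j+1}\subseteq S_j\cup A_j$. They form an instrumental sequence of length $m$ if*

$$Z\perp_G U|B_0\qquad\text{and}\qquad Z\perp_G A_j|U_jS_j\quad(j=1,\dots,m).\tag{1}$$

Given the observable distribution $P$, let $\Delta P_m$ be the family of distributions of $(Z,E,A_1,\dots,A_m)$ that preserve the $m$ marginals $P(Z,S_j,A_j)$. Define

$$J_m=\min_{Q\in\Delta P_m}I_Q(Z;A_1,\dots,A_m|E).\tag{2}$$

The next statement is what the resampling argument of [3] gives when the minimum is not split.

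**Proposition 1** (Classical minInf instrumental inequality)**.** *For every instrumental sequence, every classical model satisfies*

$$H(X|Z,B_0)\ge J_m.\tag{3}$$

**Proof.** Start from $P(Z,U,E)$ and draw $A_j$ from $P(A_j|U_j,S_j)$ for $j=1,\dots,m$. By induction and (1), each $(Z,U_j,S_j,A_j)$ has its original distribution. The resulting observable distribution therefore lies in $\Delta P_m$. The new predictors are independent of $Z$ given $(U,E)$, so $J_m\le I(Z;U|E)$. Finally, $I(Z;U|B_0)=0$ gives

$$I(Z;U|E)=I(Z;X|U,B_0)-I(Z;X|B_0)\le H(X|Z,B_0).\qquad\square$$

For $m=1$, Inequality (3) is the standard instrumental entropic inequality. For $m=2$, put $R=E\cup A_1$. In the notation of [3] for unique information,

$$J_2=I(Z;A_1|E)+I\big(Z;A_2\,\backslash\backslash\,(R\setminus S_2)\,\big|\,S_2\big).\tag{4}$$

This case includes Propositions 2 and 4 and Equations (A11) and (A12) of [3]. For general $m$ and a fixed target $Z$, Proposition 6 of [3] uses the sum $\sum_j\min_Q I_Q(Z;A_j|E,A_1,\dots,A_{j-1})$. That sum is at most $J_m$, with equality when $m\le2$.

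## 3. Results

### 3.1. A No-Signaling Violation of the Unique Information Inequality

Consider the DAG with an observable root $Z$, hidden roots $U$ and $L$, and the following further observable nodes.

| Node | $X_1$ | $X_2$ | $W_1$ | $W_2$ | $Y$ |
|---|---|---|---|---|---|
| Parents | $Z,U$ | $L,U$ | $Z,L$ | $W_1,U$ | $L,U,X_1$ |

Put $X=\{X_1,X_2\}$ and $W=\{W_1,W_2\}$. Lemma 1 gives $Z\perp_GU|W$ and $Z\perp_GY|UX$. With $B_0=W$, $A_1=\varnothing$, $A_2=Y$, and $S_2=X$, Inequality (3) reads

$$H(X|Z,W)\ge I(Z;Y\,\backslash\backslash\,W|X).\tag{5}$$

Our counterexample uses a three-bit correlation in the spirit of Specker's parable [18].

**Theorem 1** (No-signaling violation with two shared marginals)**.** *This DAG has a no-signaling model with*

$$H(X|Z,W)=0\qquad\text{and}\qquad I(Z;Y\,\backslash\backslash\,W|X)\ge\frac13\ln\frac{\sqrt6}{1+\sqrt2}>0.$$

**Proof.** Let $U$ distribute the following box to $X_1$, $X_2$, and $W_2$. The third party inputs a bit $\kappa$ and receives a uniformly random string $u=(u_0,u_1,u_2)$ of parity $\kappa$. The first two parties input $z,l\in\mathbb Z_3$ and receive the bits $u_z$ and $u_l$.

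The inputs $z$ and $l$ do not affect the other parties' outputs. Any two distinct bits of $u$ are independent and uniform under either parity, so $\kappa$ does not affect the distribution of $(u_z,u_l)$. Hence the box is no-signaling.

Let $Z$ and $L$ be independent and uniform on $\mathbb Z_3$. Set

$$W_1=Z-L,\qquad\kappa=\mathbf 1[W_1\ne0],\qquad W_2=u,\qquad X=(u_Z,u_L),\qquad Y=L.$$

Then $X$ is a function of $(Z,W)$.

Condition on $X=(1,1)$. This event has probability $1/3$ and splits into two equally likely cases.

- If $W_1=0$, then $Y=Z$ and $u$ has two ones. Given $W$, the variable $Z$ is uniform on $n_W=2$ values.
- If $W_1\neq0$, then $Y\ne Z$ and $u=111$. Given $W$, the variable $Z$ is uniform on $n_W=3$ values.

On this event, therefore, $H(Z|W)=\frac12\ln6$. Every $Q\in\Delta P_2$ preserves these supports and the probability $1/2$ of $Z=Y$. Gibbs' inequality, with weight $\sqrt2$ on $z=y$ and weight $1$ elsewhere, gives

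$$H_Q(Z|w,y)+Q(Z=y|w,y)\ln\sqrt2\le\ln(n_w-1+\sqrt2).$$

Averaging yields

$$H_Q(Z|W,Y)\le\tfrac12\ln(1+\sqrt2)+\tfrac12\ln(2+\sqrt2)-\tfrac12\ln\sqrt2=\ln(1+\sqrt2).$$

The other values of $X$ contribute nonnegatively to $I_Q(Z;Y|W,X)$. The stated bound follows, and it is positive because $3+2\sqrt2<6$. □

This distribution satisfies every theory-independent constraint of its graph, so no collection of such constraints implies (5). A proof for quantum models must use more than no-signaling.

### 3.2. Inserting an Operator into a Quantum Model

Fix an instrumental sequence with $m=2$. Write $A=A_2$, $S=S_2$, and $R=B_0\cup X\cup A_1$. A value of $R$ is $r=(b,x,a_1)$, and $s(r)$ is its restriction to $S$. We may assume that

$$X\cap\mathrm{An}(Z\cup U\cup B_0)=\varnothing,\qquad R\cap\mathrm{An}(Z\cup U_2\cup S\cup A)=S.\tag{6}$$

To obtain the first condition, move the offending nodes from $X$ to $B_0$. This leaves $J_2$ unchanged and cannot increase $H(X|Z,B_0)$. To obtain the second, enlarge $S$, which cannot decrease $J_2$. Both changes preserve (1) by Lemma 1.

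Our substitute for resampling is to insert an arbitrary operator $T$ on a suitable set of quantum edges. The d-separations give two ways to control its effect.

**Lemma 2** (Two bounds for an inserted operator)**.** *Consider a quantum model and an instrumental sequence satisfying (6). There are a finite-dimensional Hilbert space $\mathcal H$, positive semidefinite operators $\rho_r,\omega_{z,s},F_{s,a}$ on $\mathcal H$, and vectors $\Psi_{z,r}(T)$ that depend linearly on an operator $T$ on $\mathcal H$, with the following properties. Here $F_s=\sum_aF_{s,a}$.*

*(i) $P(z,r)=\|\Psi_{z,r}(\mathbb 1)\|^2$ and $P(z,s,a)=\operatorname{tr}(\omega_{z,s}F_{s,a})$.*

*(ii) For all $T$ and $T'$,*

$$\sum_{r:\,s(r)=s}\langle\Psi_{z,r}(T'),\Psi_{z,r}(T)\rangle=\operatorname{tr}(\omega_{z,s}T'^\dagger F_sT).$$

*(iii) For all $T$,*

$$\|\Psi_{z,r}(T)\|^2\le P(z,b)\operatorname{tr}(\rho_rT^\dagger T),\qquad\text{and}\qquad\sum_{a_1}\operatorname{tr}\rho_{b,x,a_1}\le1.$$

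**Proof.** See Appendix A. □

Inner products are linear in the second argument. The essential point is that neither $F_{s,a}$ nor $\rho_r$ depends on $z$. Property (ii) comes from the d-separation of $A$, and property (iii) comes from those of $U$ and $A_1$.

### 3.3. The Unique Information Inequality for Quantum Hidden Causes

We need the dual form of the optimization that defines unique information; see also [19]. Call real functions $\mu(z,r)$ and $\lambda(z,s,a)$ *admissible* if

$$\sum_ze^{\mu(z,r)+\lambda(z,s(r),a)}\le1\qquad\text{for all }r,a.\tag{7}$$

**Lemma 3** (Dual form of the maximum entropy)**.** *The maximum of $H_Q(Z|R,A)$ over $\Delta P_2$ equals the infimum of $-\mathbb E_P[\mu+\lambda]$ over admissible pairs.*

**Proof.** For arbitrary $Q$, $\mu$, and $\lambda$, consider

$$H_Q(Z|R,A)+\mathbb E_Q[\mu+\lambda]-\mathbb E_P[\mu+\lambda].$$

Its infimum over $(\mu,\lambda)$ is $H_Q(Z|R,A)$ if $Q\in\Delta P_2$, and $-\infty$ otherwise. The expression is continuous and concave in $Q$ on a compact simplex, and affine in $(\mu,\lambda)$. The minimax theorem therefore lets us maximize over $Q$ first. By Gibbs' inequality, this gives $\max_{r,a}\ln\sum_ze^{\mu+\lambda}-\mathbb E_P[\mu+\lambda]$. Adding a constant to $\mu$ leaves this value unchanged and can make its first term zero. □

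We will choose $T$ as an analytic function on a strip, so that Lemma 2(ii) controls one boundary and Lemma 2(iii) controls the other. The construction uses the square-root measurement [20]. Extracting an entropy inequality from the derivative of an interpolating family is a technique of Wilde [21], developed further in [22].

**Theorem 2** (Quantum validity with two shared marginals)**.** *For every DAG and every instrumental sequence of length two, every quantum model satisfies*

$$H(X|Z,B_0)\ge I(Z;A_1|B_0,X)+I\big(Z;A_2\,\backslash\backslash\,(R\setminus S_2)\,\big|\,S_2\big).$$

**Proof.** Assume (6) and fix an admissible pair. On the support of $P(z,r)$, define

$$\nu(z,r)=\mu(z,r)+\ln P(x|b)-\ln P(z|b).$$

It suffices to prove

$$\mathbb E_P[\nu+\lambda]\le0.\tag{8}$$

Indeed, (8) and Lemma 3 give $\max_QH_Q(Z|R,A)\ge H(Z|B_0)-H(X|B_0)$. Hence

$$J_2\le H(Z|B_0,X)-H(Z|B_0)+H(X|B_0)=H(X|Z,B_0).$$

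*The analytic family.* Take all powers of $F_s$ on its support, and let them vanish on its kernel. The operators $M_{s,a}=F_s^{-1/2}F_{s,a}F_s^{-1/2}$ are positive semidefinite and sum to the support projection $\Pi_s$. For $\zeta\in\mathbb C$, define

$$C_{z,s}(\zeta)=\sum_ae^{\zeta\lambda(z,s,a)/2}M_{s,a},\qquad T_{z,s}(\zeta)=F_s^{(\zeta-1)/2}\,C_{z,s}(\zeta)\,F_s^{(1-\zeta)/2},$$

$$f(\zeta)=\sum_{z,r}e^{\zeta\nu(z,r)/2}\big\langle\Psi_{z,r}(\mathbb 1),\Psi_{z,r}(T_{z,s(r)}(\zeta))\big\rangle.$$

Sums that contain $\nu$ run over the support of $P(z,r)$, outside which $\Psi_{z,r}(\mathbb 1)=0$. The function $f$ is a finite linear combination of exponentials $e^{c\zeta}$ with real $c$. It is thus entire and bounded on the strip $0\le\operatorname{Re}\zeta\le1$.

We use two inequalities, omitting subscripts on $C$ and $T$. Expanding $\sum_a(c_a-C)^\dagger M_{s,a}(c_a-C)\ge0$ with $c_a=e^{\zeta\lambda(z,s,a)/2}$ gives

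$$C^\dagger C\le\sum_ae^{(\operatorname{Re}\zeta)\lambda(z,s,a)}M_{s,a}.\tag{9}$$

The Cauchy–Schwarz inequality and Lemma 2(i) give

$$|f(\zeta)|^2\le\sum_{z,r}e^{(\operatorname{Re}\zeta)\nu(z,r)}\|\Psi_{z,r}(T(\zeta))\|^2.\tag{10}$$

*The boundary $\zeta=iy$.* By (9), $C$ is a contraction. Since $F_s^{1/2}T=F_s^{iy/2}CF_s^{-iy/2}F_s^{1/2}$, we have $T^\dagger F_sT\le F_s$. Inequality (10) and Lemma 2(ii) then give

$$|f(iy)|^2\le\sum_{z,s}\operatorname{tr}(\omega_{z,s}F_s)=1.$$

*The boundary $\zeta=1+iy$.* Now $T=F_s^{iy/2}CF_s^{-iy/2}$. Put $M^y_{s,a}=F_s^{iy/2}M_{s,a}F_s^{-iy/2}$. These operators are positive semidefinite, do not depend on $z$, and sum to $\Pi_s$. We obtain

$$\begin{aligned}|f(1+iy)|^2&\overset{(a)}{\le}\sum_{z,r,a}e^{\nu+\lambda}P(z,b)\operatorname{tr}(\rho_rM^y_{s(r),a})\\&\overset{(b)}{\le}\sum_{r,a}P(b,x)\operatorname{tr}(\rho_rM^y_{s(r),a})\sum_ze^{\mu+\lambda}\\&\overset{(c)}{\le}\sum_{b,x}P(b,x)\sum_{a_1}\operatorname{tr}\rho_{b,x,a_1}\le1.\end{aligned}$$

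Step (a) combines (9), (10), and Lemma 2(iii). Step (b) uses $e^\nu P(z,b)=e^\mu P(b,x)$ and adds nonnegative terms. Step (c) uses (7).

*The derivative at zero.* We have $T_{z,s}(0)=\Pi_s$, so Lemma 2(ii) gives $f(0)=1$. It also gives $\Psi_{z,r}(\mathbb 1-\Pi_{s(r)})=0$. In the derivative $\dot T_{z,s}(0)$, the two terms containing $\ln F_s$ cancel, leaving

$$F_s\dot T_{z,s}(0)=\tfrac12\sum_a\lambda(z,s,a)F_{s,a}.$$

By Lemma 2(i) and (ii),

$$f'(0)=\tfrac12\mathbb E_P[\nu]+\sum_{z,s}\operatorname{tr}\big(\omega_{z,s}F_s\dot T_{z,s}(0)\big)=\tfrac12\mathbb E_P[\nu+\lambda].$$

Hadamard's three-lines theorem and the two boundary bounds show that $|f|\le1$ on $[0,1]$. As $f(0)=1$, the real number $f'(0)$ is nonpositive. This proves (8). □

The theorem places no restriction on the dimensions, on the number of hidden nodes, or on whether hidden nodes have parents.

### 3.4. Quantum Violations with Many Shared Marginals

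**Theorem 3** (Unbounded quantum violation)**.** *For every sufficiently large integer $t$, there are a DAG, an instrumental sequence of length $m=t^2+1$, and a quantum model such that*

$$H(X|Z,B_0)\le200\,t\ln(2t^4)\qquad\text{and}\qquad J_m\ge t^2/6.$$

In our model, each quantum system is measured once, and many predictors report the same setting and outcome. A distribution in $\Delta P_m$ may let these reports differ. We arrange that repeated settings reveal one part of $Z$, while different settings reveal another part by acting as many measurements of one system. The quantum ingredient is distributed Fourier sampling [23], implemented with entanglement as in [24].

**Proof.** *The classical variables.* Order the cells $c=(k,i)$ of a $t\times t$ grid lexicographically. For each cell, take independent uniform roots $Z_c,L_c,L'_c\in\mathbb Z_{t^2}$, with $Z_c$ observable and the other two hidden. Add the observable nodes

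$$V_c=Z_c+L'_c,\qquad W_c=\{L_c,L'_c\}\quad\text{(an unordered set)}.$$

A *line* is a row or a column. The *setting* of row $k$ is $(L_{k1},\dots,L_{kt})$, and the setting of column $i$ is $(W_{1i},\dots,W_{ti})$. Each line has at most $t^{4t}$ possible settings.

*The measurement bases.* Choose $d=2^q$ with $t^4\le d<2t^4$. For each setting $h$ of a line, choose signs $g_h(v)$, $v\in\mathbb F_2^q$, and define the orthonormal basis

$$\phi_{h,o}(v)=g_h(v)(-1)^{o\cdot v}/\sqrt d,\qquad o\in\mathbb F_2^q.$$

We require

$$|\langle\phi_{h,o},\phi_{h',o'}\rangle|\le\frac1{5t}\qquad\text{whenever }h\ne h'.\tag{11}$$

For random signs, Hoeffding's inequality bounds the probability that (11) fails on a given line by $2t^{8t}d\,e^{-d/(50t^2)}$. This is less than one for large $t$, so we can fix signs satisfying (11).

*The quantum operations.* Each line $\gamma$ has a hidden node $O_\gamma$. Its parents are a hidden root $U$, an observable node $X$, and the variables in the setting of $\gamma$. For each line, run 100 independent copies of the following procedure.

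1. Draw an observable root $D$ uniformly from $\{\pm1\}^d$. The source $U$ sends the halves of $d^{-1/2}\sum_v|v\rangle|v\rangle$ to $X$ and $O_\gamma$.
2. Node $X$ multiplies $|v\rangle$ by $D(v)$, measures in the Hadamard basis, and records the outcome $x$. This outcome is uniform and independent of $D$.
3. Node $O_\gamma$ removes the phases $(-1)^{x\cdot v}$ and thereby holds the state $D/\sqrt d$. It measures in the basis of its setting $h$, obtaining $o$ with probability $\langle D,\phi_{h,o}\rangle^2/d$.

The parents of $X$ are $U$ and the strings $D$, and its value lists all $200t$ outcomes $x$. Each $O_\gamma$ sends its setting and its 100 outcomes to an observable node $A_c$ for every $c\in\gamma$. The value of $A_c$ is the pair of reports from its row and its column.

*The instrumental sequence.* Let $Z$ comprise all $Z_c$ and all strings $D$. Let $B_0$ comprise all $V_c$ and $W_c$. Then $Z\perp_GU|B_0$ and $H(X|Z,B_0)=200t\ln d$. After an empty first predictor, use the predictors $A_c$ in order, with the decreasing conditioning sets

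$$S_{(k,i)}=\{X\}\cup\{V_{c'}:c'>(k,i)\}\cup\{W_{k'i'}:k'>k,\ 1\le i'\le t\}.$$

In the graph that Lemma 1 associates with $Z\perp_GA_c|US_c$, the component of $A_c$ consists of $A_c$, its two parents, the nodes $L_{k1},\dots,L_{kt}$, and the nodes $W_{k'i},L_{k'i},L'_{k'i}$ with $k'\le k$. It contains no node of $Z$, so (1) holds.

Fix $Q\in\Delta P_m$ and write $\mathbf A$ for all the predictors. Call $c$ *new* for a line $\gamma\ni c$ if the setting of $\gamma$ reported by $A_c$ differs from those reported at all earlier cells of $\gamma$. Call $c$ *repeated* if it is new for neither of its lines. Let $p_c$ be the $Q$-probability that $c$ is repeated, and let $p$ be the average of the $p_c$.

*Information from repeated cells.* Under $Q$, define $L'_c=V_c-Z_c$. Let $\ell$ be entry $i$ of the row setting reported at $c=(k,i)$. The preserved marginals imply three facts.

- The value $\ell$ belongs to entry $k$ of the column setting reported at $c$.
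- At each earlier cell of column $i$, entry $k$ of the reported column setting equals $W_c$, because $W_c$ lies in that cell's conditioning set.
- At each earlier cell of row $k$, entry $i$ of the reported row setting equals $L'_c$ with probability $t^{-2}$, because $V_c$ lies in that cell's conditioning set.

Thus, outside an event of probability at most $1/t$, a repeated cell has $\ell\in W_c$ and $\ell\neq L'_c$. Then $L'_c$ is the other element of $W_c$, which determines $Z_c$. In all cases $E$ leaves at most two values of $Z_c$. Writing $h_2$ for the binary entropy, we get

$$H_Q(Z_c|E,\mathbf A)\le(1-p_c+1/t)\ln2+h_2(1/t).$$

Given $E$, the $Z_c$ are independent, and $H(Z_c|E)=(1-t^{-2})\ln2$. Subadditivity of entropy gives, uniformly in $Q$,

$$I_Q(Z;\mathbf A|E)\ge(p\ln2-o(1))\,t^2.\tag{12}$$

*Information from new cells.* For $c\in\gamma$, the report at $c$ specifies a basis vector $\phi_{\gamma nc}$ for each copy $n$. With $D_{\gamma n}$ the string of that copy, define

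$$\eta_{\gamma c}=\sum_{n=1}^{100}\Big(\tfrac14\langle D_{\gamma n},\phi_{\gamma nc}\rangle^2-\tfrac12\Big),\qquad\tau=\sum_\gamma\ \sum_{c\text{ new for }\gamma}\eta_{\gamma c}.$$

Fix a value of $\mathbf A$, a line with $j$ new cells, and a copy $n$. Let $\Sigma=\sum_{c\text{ new}}\phi_{\gamma nc}\phi_{\gamma nc}^{\mathsf T}$. This matrix has rank at most $j$, and (11) bounds its norm by $6/5$. For uniform $D$ and an independent standard Gaussian vector $g$, the inequality $\cosh u\le e^{u^2/2}$ gives

$$\mathbb E\,e^{D^{\mathsf T}\Sigma D/4}=\mathbb E\,e^{\langle g,\Sigma^{1/2}D\rangle/\sqrt2}\le\mathbb E\,e^{g^{\mathsf T}\Sigma g/4}=\det(\mathbb 1-\Sigma/2)^{-1/2}\le(5/2)^{j/2}\le e^{j/2}.$$

For every fixed value of $\mathbf A$, therefore, $e^\tau$ has mean at most one over the independent uniform strings $\mathbf D=(D_{\gamma n})$. Since $\mathbf D$ is independent of $E$, the variational inequality for relative entropy yields

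$$I_Q(Z;\mathbf A|E)\ge I_Q(\mathbf D;\mathbf A)\ge\mathbb E_Q[\tau].$$

Each $\eta_{\gamma c}$ has the same distribution under $Q$ as under $P$. Let $\varrho$ be a sum of $d$ independent uniform signs divided by $\sqrt d$. Under $P$, the 100 inner products in $\eta_{\gamma c}$ are independent, and each has the distribution of $\varrho$ reweighted by $\varrho^2$. Their squares thus have mean $\mathbb E\varrho^4=3-2/d$ and second moment $\mathbb E\varrho^6\le15$.

For large $t$, it follows that $\eta_{\gamma c}$ has mean at least 24 and standard deviation at most 7. Hence

$$\mathbb E_Q\big[\eta_{\gamma c}\mathbf 1[c\text{ new for }\gamma]\big]\ge24\,Q(c\text{ new for }\gamma)-7.$$

There are $2t^2$ pairs $(\gamma,c)$, and every cell that is not repeated is new for some line. Summing gives

$$I_Q(Z;\mathbf A|E)\ge\big(24(1-p)-14\big)\,t^2.\tag{13}$$

If $p\le1/4$, then (13) is at least $4t^2$. If $p>1/4$, then (12) is at least $t^2/6$ for large $t$, because $(\ln2)/4>1/6$. □

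## 4. Discussion

The number of shared marginals affects what a rejection means. By Theorem 2, a violation of a unique information instrumental inequality excludes the graph even when its hidden causes may be quantum. The test needs no modification and remains a convex program in the observable distribution. By Theorem 1, it also excludes some correlations that no theory-independent test can exclude. Like Information Causality, it therefore separates quantum theory from general no-signaling theories. By Theorem 3, the jointly minimized term with many marginals can act as a Bell inequality, whose violation may indicate entanglement on the correct graph.

Three questions remain unresolved. First, we have not determined the smallest $m$ for which (3) has a quantum violation: it is at least three, and our construction needs a very large value. Second, Theorem 3 does not decide the quantum validity of the weaker sums in Proposition 6 of [3] when they use three or more marginals. Third, we have not treated sums whose terms have different subsets of the instrumental set as targets.

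## Appendix A. Proof of Lemma 2

*Preparing the model.* An observable node can be simulated by a hidden node that performs the same measurement and sends the outcome to its children in orthogonal states. Make this replacement for every observable node outside $R$. For each former node of $Z\cup A$, add a childless observable node that reads its value and takes over its name. By Lemma 1, conditions (1) and (6) persist. The observable nodes are now exactly $Z\cup R\cup A$, and those in $Z\cup A$ are childless.

Give each node a private environment. A hidden node then acts as an isometry. An observable node with value $v$ acts as a map $K(v)$ into its environment, where $\sum_vK(v)^\dagger K(v)=\mathbb 1$.

Once all observable values are fixed, each node is a fixed contraction. These contractions can be composed in any order that respects the quantum edges, and the squared norm of the resulting vector is the probability of those values. A node with no remaining children can be removed without changing inner products, provided that it is hidden or its value is summed over.

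*Three partitions of the graph.* First, let $N_0=\mathrm{An}(Z\cup U\cup B_0)$. In the subgraph on $N_0$, delete the edges leaving $B_0$. Let $\Phi$ be the union of the components that meet $Z$, and put $\Lambda=N_0\setminus\Phi$. Lemma 1 gives $U\subseteq\Lambda$. Every edge between $\Phi$ and $\Lambda$ leaves a node of $B_0$.

Second, let $N_1=\mathrm{An}(Z\cup U\cup R)$. In the subgraph on $N_1$, delete the edges leaving $\Lambda\cup E$. Let $\Xi$ be the union of the components that do not meet $Z$. Since $U\subseteq\Lambda$, Lemma 1 gives $A_1\subseteq\Xi$. The nodes of $\Lambda$ are isolated in this graph, so $\Lambda\subseteq\Xi$. By (6), the paths that joined $\Phi$ to $Z$ in the first graph survive. Consequently,

$$\Xi\cap N_0=\Lambda,\qquad\text{and every parent of a node of }\Xi\text{ lies in }\Xi\cup E.\tag{A1}$$

Third, let $N_2=\mathrm{An}(Z\cup U_2\cup S\cup A)$. In the subgraph on $N_2$, delete the edges leaving $\Xi\cup S$. Let $\Gamma$ be the union of the components that meet $A$. Since $U_2\subseteq\Xi$, Lemma 1 gives $\Gamma\cap Z=\varnothing$. By (6) and (A1), the nodes of $\Xi\cap N_2$ are isolated in this graph. The childless nodes $A$ are not in $N_1$, so $\Gamma\cap\Xi=\varnothing$.

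It follows that every quantum edge entering $\Gamma$ comes from $\Xi$, and that no quantum edge goes from $\Gamma$ to $N_2\setminus\Gamma$.

*Defining the vectors.* Let $\mathcal H$ be the tensor product of the spaces on the quantum edges from $\Xi$ to $\Gamma$. For fixed $(z,r,a)$, compose the maps of $\Xi$, apply $T$ to $\mathcal H$, and compose all remaining maps. This is well defined because, by (A1), no quantum edge enters $\Xi$ from outside. Let $\Psi_{z,r}(T)$ be the direct sum of these vectors over $a$. Then $P(z,r)=\|\Psi_{z,r}(\mathbb 1)\|^2$.

*Properties (i) and (ii).* Fix $(z,s)$. Summing over the values of $R\setminus S$ lets us remove all nodes outside $N_2$, in reverse topological order. The remaining maps can be composed in the order $N_2\setminus\Gamma$, then $T$, then $\Gamma$.

The nodes in $N_2\setminus\Gamma$ prepare a vector that depends only on $(z,s)$. Let $\omega_{z,s}$ be its unnormalized reduced density operator on $\mathcal H$. The nodes in $\Gamma$ apply a map $K_{s,a}$ to $\mathcal H$, and this map does not depend on $z$. With $F_{s,a}=K_{s,a}^\dagger K_{s,a}$, we obtain property (ii) and the second identity in (i).

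*Property (iii).* The nodes in $\Phi$ prepare a vector $\alpha_{z,b}$ that depends only on $(z,b)$. The nodes in $\Xi$ prepare a vector $\xi_r$ that depends only on $r$. The vector $\Psi_{z,r}(T)$ is obtained from $\alpha_{z,b}\otimes T\xi_r$ by a contraction, since the direct sum over the values of a node of $A$ is an isometry. Therefore,

$$\|\Psi_{z,r}(T)\|^2\le\|\alpha_{z,b}\|^2\,\|T\xi_r\|^2.\tag{A2}$$

Let $\beta(b)$ be the squared norm of the vector prepared by $\Lambda$, summed over the values of $A_1\cap\Lambda$. Because $N_0$ is ancestral, $P(z,b)=\|\alpha_{z,b}\|^2\beta(b)$.

Now sum $\|\xi_{b,x,a_1}\|^2$ over $a_1$, and remove the nodes of $\Xi\setminus\Lambda$ in reverse topological order. None of them is an ancestor of $\Lambda$. Removing a hidden node or a node of $A_1$ preserves the sum, and removing a node of $X$ cannot decrease it. Thus $\sum_{a_1}\|\xi_{b,x,a_1}\|^2\le\beta(b)$.

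Let $\rho_r$ be the unnormalized reduced density operator of $\xi_r$ on $\mathcal H$, divided by $\beta(b)$. If $\beta(b)=0$, then $\xi_r=0$ and we take $\rho_r=0$. Together with (A2), this gives property (iii). □

**Remark A1** (One shared marginal)**.** For $T=\mathbb 1$, the proof of (iii) uses only that discarding an outcome cannot lower a probability and that independent preparations have product weights. It therefore applies to every no-signaling model, as in the treatment of Pearl's inequality in [7]. It gives $P(z,b,x,a_1)\le P(z,b)\,q(a_1|b,x)$ with $\sum_{a_1}q(a_1|b,x)\le1$. Hence

$$I(Z;A_1|E)\le\mathbb E_P\ln\frac{P(a_1|z,b,x)}{q(a_1|b,x)}\le H(X|Z,B_0).$$

This is the first row of Table 1, which is known in substance from [7,8].
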